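# Counting shapes and recession cones in mixed-integer convex representability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zadik, Lubin and Vielma showed that the convex pieces of a mixed-integer convex formulation can have infinitely many recession cones and infinitely many shapes. We ask how fast new ones can appear, and we determine the exact order. Consider a formulation with $d\ge2$ integer variables and a convex region containing $N$ of its feasible integer assignments. First, the $N$ pieces have $O(N^{(d-1)/(d+1)})$ recession cones. Second, up to translation and a relative error $\varepsilon$, they have $O(\varepsilon^{-2d/(d+1)}N^{(d-1)/(d+1)})$ shapes. Third, if their volumes take $\kappa$ finite positive values, they have at most $2^d+O((\kappa-1)N^{(d-1)/(d+1)})$ exact shapes. The constants depend only on $d$, and all three orders are attained. In particular, two volumes already allow infinitely many shapes. Finally, we show that the same exponent limits the number of approximate shapes in any integer-indexed family of compact convex sets that can be modeled with $d$ integer variables, however the formulation cuts these sets into pieces.

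**Keywords** Mixed-integer convex representability · Lattice polytopes · Macbeath regions

**Mathematics Subject Classification** 90C11 · 90C25 · 52C07

## 1 Introduction

Our objects are the mixed-integer convex programming (MICP) formulations of [11] and the convex pieces into which they divide a set.

**Definition 1.1** A closed convex set $M\subseteq\mathbb R^{n+p+d}$ induces an **MICP formulation** of $S\subseteq\mathbb R^n$ with $d$ integer variables if
$$S=\{x:\ (x,y,z)\in M\text{ for some }y\in\mathbb R^p,\ z\in\mathbb Z^d\}.$$
In that case $S$ is **MICP representable** (MICP-R). The **index set** of the formulation is $I=\operatorname{proj}_z(M)$. Its **$z$-projected sets** are $A_z=\{x:(x,y,z)\in M\text{ for some }y\}$, for $z\in I$.

Thus $S$ is the union of the convex sets $A_z$ over $z\in I\cap\mathbb Z^d$. Convexity of $M$ gives
$$\lambda A_z+(1-\lambda)A_w\subseteq A_{\lambda z+(1-\lambda)w}\qquad\forall z,w\in I,\ \lambda\in[0,1].\tag{1.1}$$

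A set with a rational mixed-integer linear formulation is a union of translates of finitely many polytopes [8]. Zadik, Lubin and Vielma [16] showed that MICP formulations are much less rigid. Their projected sets can have infinitely many recession cones [16, Lemma 2.1], and they can be polygons of infinitely many combinatorial types [16, Corollary 3.1]. On the other hand, projected sets of equal positive volume fall into at most $2^d$ translation classes [16, Theorem 3.1]. These results distinguish finite from infinite. To measure growth, we look at finitely many projected sets at a time.

**Definition 1.2** A **window of size $N$** is a convex set $W\subseteq I$ containing exactly $N$ integer points, where $1\le N<\infty$. The **pieces** of the window are the sets $\operatorname{cl}(A_z)$ for $z\in W\cap\mathbb Z^d$.

Throughout the paper we write
$$\alpha_d=\frac{d-1}{d+1}.$$

Our first question is: *how many recession cones can $N$ pieces have?* We show that the maximum has order $N^{\alpha_d}$. The example of [16] has $d=2$ and order $N^{1/3}$, so it grows as fast as two integer variables permit.

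For exact shapes there is no such bound, as the polygons of [16] show. However, those polygons converge to a disc, so the differences between them fade. This suggests the following notion.

**Definition 1.3** Two nonempty convex sets $A,B$ are **$\varepsilon$-close** if $A$ lies in a translate of $(1+\varepsilon)B$ and $B$ lies in a translate of $(1+\varepsilon)A$. The **number of $\varepsilon$-shapes** of a finite family is the least number of groups into which it can be split so that any two sets in a group are $\varepsilon$-close.

Compactness does not bound this number, even for subsets of the unit disc: thin ellipses with different axes are far from each other. Our second and main question is: *how many $\varepsilon$-shapes can $N$ pieces have?* For $d\ge2$, small $\varepsilon$ and $N\ge\varepsilon^{-d}$, the maximum has order $\varepsilon^{-2d/(d+1)}N^{\alpha_d}$. The upper bound needs no assumption on volume, boundedness or rationality. We also find the sharp extension of the equal-volume theorem of [16] to any number of volumes.

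These statements concern a given formulation. A modeler starts instead from a family of convex sets $S_u$, $u\in\mathbb Z^k$, and wants to express the constraint $x\in S_u$. A formulation may use auxiliary integer variables with enormous ranges, and it may cut each $S_u$ into infinitely many pieces. Our last question is: *does this freedom allow more shapes?* We show that it does not change the exponent. With $d$ integer variables in total, $N$ compact sets $S_u$ indexed by a convex region have $O(N^{\alpha_d})$ $\varepsilon$-shapes, for fixed $n$ and $\varepsilon$. This is sharp already for $k=1$, and it gives lower bounds on the number of integer variables.

The exponent $\alpha_d$ comes from Andrews' bound on the number of vertices of a lattice polytope [2], which also holds for faces [4]. Counting faces would suffice for a version of our result on recession cones, because these are constant on the relative interior of a face (cf. [16, Proposition 2.1]). Shapes vary inside faces, so we cover the integer points by Macbeath regions instead. This is a lattice version of the covering method of Ewald, Larman and Rogers [6] and Bárány and Larman [3]. For the last question we combine the covering with recursion on flat directions. Such recursions were used by Kannan [9] for parametric integer programs and by Cevallos, Weltge and Zenklusen [5] for mixed-integer hulls. Xu, Wei and Yu [15] recently used one to prove that compact MICP-R sets are finite unions of compact convex sets. To our knowledge, growth bounds for shapes or recession cones have not been studied before.

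We write $X\lesssim Y$ if $X\le C_dY$, where $C_d$ denotes a constant depending only on $d$. For a nonempty set $A$, the support function is $\sigma_A(c)=\sup_{x\in A}c^Tx$ and the width function is $\operatorname{wd}_A(c)=\sigma_A(c)+\sigma_A(-c)$. Both may be infinite. The recession cone of a closed convex set $A$ is $A_\infty$.

## 2 Covering the integer points of a window

We first identify regions of the index set on which the projected sets cannot change much.

**Definition 2.1** Let $K$ be convex. A convex set $E\subseteq K$ is an **$\varepsilon$-cell** of $K$ if $z'+(z'-z)/\varepsilon\in K$ for all $z,z'\in E$.

**Lemma 2.1** *Let $Q\subseteq\mathbb R^n\times\mathbb R^d$ be convex, with slices $Q_z=\{x:(x,z)\in Q\}$. If $z,z'$ lie in an $\varepsilon$-cell of a convex set $K\subseteq\operatorname{proj}_z(Q)$, then $Q_z$ and $Q_{z'}$ are $\varepsilon$-close. So are their images under any linear map.*

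*Proof* Let $w=z'+(z'-z)/\varepsilon\in K$ and pick $a\in Q_w$. Since $z+\varepsilon w=(1+\varepsilon)z'$, convexity gives $Q_z+\varepsilon a\subseteq(1+\varepsilon)Q_{z'}$. The same holds with $z,z'$ exchanged. Linear maps preserve such containments. ∎

We will cover the integer points of $K$ by few cells, using three known results. In each of them $1\le m\le d$.

* **Andrews' theorem** [2]. A full-dimensional polytope $P\subseteq\mathbb R^m$ with integer vertices has $\lesssim\operatorname{Vol}(P)^{\alpha_m}$ vertices.
* **The flatness theorem** (see [10]). There is $\omega=\omega(d)$ such that a full-dimensional polytope $P\subseteq\mathbb R^m$ contains an integer point whenever $\operatorname{wd}_P(c)>\omega$ for all $c\in\mathbb Z^m\setminus\{0\}$.
* **Hensley's theorem** ([7]; see [12, Theorem 4]). There is an integer $q=q(d)\ge1$ such that $-P\subseteq qP$ for every polytope $P\subseteq\mathbb R^m$ with integer vertices whose only interior integer point is $0$.

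The following observation lets us apply flatness to unbounded or nonclosed sets.

**Remark 2.1** Suppose a convex set $F\subseteq\mathbb R^m$ has nonempty interior and $\operatorname{wd}_F(c)>\lambda$ for all $c\in\mathbb Z^m\setminus\{0\}$. Then $F$ contains a full-dimensional polytope with the same property. Indeed, a full-dimensional simplex in $F$ violates the inequality for only finitely many $c$, and we add two points of $F$ for each of them.

**Lemma 2.2** *Let $\Lambda\subseteq\mathbb R^d$ be a lattice of rank $d$.*

1. *If a convex set contains exactly $N\ge1$ points of a translate of $\Lambda$, then their convex hull has $\lesssim N^{\alpha_d}$ vertices.*
2. *If $V\subseteq\Lambda\setminus\{0\}$ is finite and $0\in\operatorname{conv}(V)$, then $\pm v\in q\operatorname{conv}(V)$ for some $v\in\Lambda\setminus\{0\}$.*

*Proof* For part 1 we use induction on the dimension $m$ of the convex hull $P$. The case $m=0$ is trivial. Working in the affine hull, we may assume that $P\subseteq\mathbb R^m$ and that the lattice is $\mathbb Z^m$.

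If $\operatorname{wd}_P(c)\le2\omega$ for some nonzero integer $c$, the $N$ points lie on at most $2\omega+1$ hyperplanes, and we apply the induction hypothesis in each. Otherwise, by flatness, for every $x\in\mathbb R^m$ there is $y\in\frac12P$ with $x+y\in\mathbb Z^m$. Adding $y$ maps $(x+\mathbb Z^m)\cap\frac12P$ injectively into $P\cap\mathbb Z^m$. Averaging over $x\in[0,1)^m$ gives $\operatorname{Vol}(\frac12P)\le N$. Andrews' theorem and $\alpha_m\le\alpha_d$ now give the bound.

For part 2, consider the polytopes in $\operatorname{conv}(V)$ that contain $0$ and have all their vertices in $\Lambda\setminus\{0\}$. Let $P$ be one with the fewest lattice points. Then $0\in\operatorname{relint}(P)$, as otherwise a proper face would have fewer.

Suppose $y\ne0$ is another lattice point of $\operatorname{relint}(P)$. The ray from $y$ through $0$ leaves $P$ through a proper face $G$. Then $\operatorname{conv}(G\cup\{y\})$ contains $0$ and misses a vertex of $P$, which contradicts minimality. Hence Hensley's theorem applies in the linear span of $P$, and any vertex $v$ of $P$ works. ∎

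For a convex set $K\subseteq\mathbb R^d$ and $z\in K$, let
$$D(z)=\{v:\ z+v\in K,\ z-v\in K\},\qquad\mu(z)=|D(z)\cap\mathbb Z^d|.$$
The set $z+D(z)$ is the Macbeath region at $z$. Its shrunken copies behave like balls of the Hilbert metric (see [1]).

The next lemma says that few integer points have a small Macbeath region. An analogue for half-space depth is proved in [17, Lemma 5.3], also by sampling congruence classes modulo a prime. Part 2 of Lemma 2.2 lets us work with $\mu$ instead of depth.

**Lemma 2.3** *Let $K\subseteq\mathbb R^d$ be convex with exactly $N\ge1$ integer points. For every integer $t\ge1$,*
$$|\{z\in K\cap\mathbb Z^d:\mu(z)\le t\}|\lesssim N^{\alpha_d}t^{1-\alpha_d}.$$

*Proof* Choose a prime $\ell$ with $2t<\ell\le4t$ and a uniformly random $a\in\{0,\dots,\ell-1\}^d$. The lattice $\Lambda=\{v\in\mathbb Z^d:a^Tv\equiv0\pmod\ell\}$ has index at most $\ell$.

Fix an integer point $z\in K$ with $\mu(z)\le t$. No nonzero $v\in D(z)$ lies in $\ell\mathbb Z^d$, since the segment $[0,v]$ would then contain more than $t$ integer points. So each nonzero $v\in D(z)\cap\mathbb Z^d$ lies in $\Lambda$ with probability $1/\ell$. Hence $D(z)\cap\Lambda=\{0\}$ with probability at least $1/2$.

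On this event, $z$ is a vertex of $\operatorname{conv}(K\cap(z+q\Lambda))$. Otherwise, part 2 of Lemma 2.2, applied to $V=\{v\in\Lambda\setminus\{0\}:z+qv\in K\}$, would give a nonzero vector of $D(z)\cap\Lambda$.

Fix $a$ so that the event holds for at least half of the points being counted. There are $s\le q^d\ell$ cosets of $q\Lambda$ in $\mathbb Z^d$ that meet $K$, say in $N_1,\dots,N_s$ points. By part 1 of Lemma 2.2 and concavity, the total number of vertices is
$$\lesssim\sum_iN_i^{\alpha_d}\le s^{1-\alpha_d}N^{\alpha_d}\lesssim t^{1-\alpha_d}N^{\alpha_d}.\qquad∎$$

**Proposition 2.1** *Let $K\subseteq\mathbb R^d$ be convex with exactly $N\ge1$ integer points, and let $0<\varepsilon\le1$. Then $K\cap\mathbb Z^d$ is covered by $\varepsilon$-cells $E_1,\dots,E_m$ of $K$, each containing an integer point, where*
$$m\lesssim\begin{cases}\varepsilon^{-2d/(d+1)}N^{\alpha_d}&\text{if }d\ge2,\\ \varepsilon^{-1}\log(2+\varepsilon N)&\text{if }d=1.\end{cases}\tag{2.1}$$
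*For $\varepsilon=1$ and any $\beta>\alpha_d$, these cells also satisfy*
$$\sum_j|E_j\cap\mathbb Z^d|^\beta\le C_{d,\beta}N^\beta.\tag{2.2}$$

*Proof* We start with two standard facts. First, for $0<\delta<1$,
$$y\in z+\delta D(z)\quad\Longrightarrow\quad(1-\delta)D(z)\subseteq D(y)\subseteq(1+\delta)D(z).\tag{2.3}$$
Writing $y=z+\delta u$ with $u\in D(z)$, this follows from the identities
$$y\pm(1-\delta)v=\delta(z+u)+(1-\delta)(z\pm v),\qquad z\pm\frac v{1+\delta}=\frac{(y\pm v)+\delta(z-u)}{1+\delta}.$$
Second, if $D=-D$ is convex and $\lambda\ge1$, then
$$|\lambda D\cap\mathbb Z^d|\le(3\lambda)^d\,|D\cap\mathbb Z^d|.\tag{2.4}$$
Indeed, if two integer points of $\lambda D$ are congruent modulo $\lceil2\lambda\rceil$, their difference divided by $\lceil2\lambda\rceil$ is an integer point of $D$. So each congruence class contributes at most $|D\cap\mathbb Z^d|$ points.

Let $\eta=\varepsilon/9$. Choose a maximal set $X\subseteq K\cap\mathbb Z^d$ for which the sets $z+\eta D(z)$, $z\in X$, are pairwise disjoint. Our cells are $E_z=z+3\eta D(z)$ for $z\in X$. They are $\varepsilon$-cells because, for $y,y'\in E_z$, (2.3) gives
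$$y'-y\in6\eta D(z)\subseteq\frac{6\eta}{1-3\eta}D(y')\subseteq\varepsilon D(y').$$

To see that they cover, let $y\in K\cap\mathbb Z^d$. By maximality, $y+\eta D(y)$ meets $z+\eta D(z)$ for some $z\in X$. Applying (2.3) at a common point gives $(1-\eta)D(y)\subseteq(1+\eta)D(z)$, so $D(y)\subseteq2D(z)$. Hence $y-z\in\eta D(z)+\eta D(y)\subseteq3\eta D(z)$.

It remains to count. We have $1\le\mu\le N$ on $X$. For each power of two $t$ with $1\le t\le N$, let $X_t=\{z\in X:t\le\mu(z)<2t\}$. If $z\in X_t$, then by (2.4) the set $z+\eta D(z)$ contains at least $\max\{1,(\eta/3)^dt\}$ integer points. By (2.3) and (2.4), each of them has $\mu\le2\cdot6^dt$. These sets are disjoint, so Lemma 2.3 gives
$$|X_t|\lesssim\frac{N^{\alpha_d}t^{1-\alpha_d}}{\max\{1,\varepsilon^dt\}}.\tag{2.5}$$

The terms with $t\le\varepsilon^{-d}$ sum to $\lesssim N^{\alpha_d}\varepsilon^{-d(1-\alpha_d)}$, and $d(1-\alpha_d)=2d/(d+1)$. For $d\ge2$ the remaining terms decrease geometrically, and their sum obeys the same bound. For $d=1$ there are $\lesssim\log(2+\varepsilon N)$ remaining terms, each $\lesssim\varepsilon^{-1}$. This proves (2.1).

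Finally, $E_z$ contains at most $\mu(z)$ integer points. For $\varepsilon=1$, the left side of (2.2) is therefore $\lesssim\sum_t(N/t)^{\alpha_d}(2t)^\beta$. This is an increasing geometric series whose last term is at most $C_{d,\beta}N^\beta$. ∎

## 3 Few recession cones

**Theorem 3.1** *In an MICP formulation with $d\ge2$ integer variables, the pieces of a window of size $N$ have $\lesssim N^{\alpha_d}$ different recession cones.*

*Proof* Apply Proposition 2.1 to the window with $\varepsilon=1$. By Lemma 2.1 with $Q=\operatorname{proj}_{x,z}(M)$, pieces indexed by the same cell are $1$-close. Closed convex sets that are $1$-close have the same recession cone. ∎

For $d=1$ there are at most three cones by [16, Proposition 2.1].

Our examples replace the parabola of [16, Lemma 2.1] by a paraboloid. For $d\ge2$, write $z=(\bar z,z_d)$ with $\bar z\in\mathbb R^{d-1}$, and let
$$\tau(z)=z_d-\|\bar z\|^2,\qquad\Pi=\{z:\tau(z)\ge0\},\qquad W_R=\Pi\cap\big([0,R)^{d-1}\times[0,(d+1)R^2)\big).$$
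Here $R$ is a positive integer. Above each $\bar z\in[0,R)^{d-1}$, the set $W_R$ contains all points with $0\le\tau<2R^2$. So for every positive integer $h$,
$$2h^dR^{d+1}\le|hW_R\cap\mathbb Z^d|\le(d+1)h^dR^{d+1}.\tag{3.1}$$

A rational affine image of $\Pi$ either has a nonzero rational recession direction coming from the last coordinate, or is a rational affine subspace. Hence formulations with index set $h\Pi$ are rational in the sense of [16, Definition 1.2], and that restriction does not improve the bounds of this section or the next.

**Lemma 3.1** *For each $d\ge2$ there is a formulation with index set $\Pi$ in which every window $W_R$ attains the bound of Theorem 3.1 up to a constant factor.*

*Proof* Let $M$ consist of the $(x,y,z)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ for which
$$\begin{pmatrix}\mathrm{Id}&\bar z&\bar x\\ \bar z^T&z_d&x_d\\ \bar x^T&x_d&y\end{pmatrix}$$
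is positive semidefinite. Taking the Schur complement of the identity block, this means
$$\tau(z)\ge0,\qquad y\ge\|\bar x\|^2,\qquad(x_d-\bar z^T\bar x)^2\le\tau(z)\,(y-\|\bar x\|^2).$$
So $A_z=\mathbb R^d$ when $\tau(z)>0$, and $A_z$ is the hyperplane $\{x:x_d=\bar z^T\bar x\}$ when $\tau(z)=0$. The window $W_R$ yields $R^{d-1}$ different hyperplanes, and $R^{d-1}\gtrsim N^{\alpha_d}$ by (3.1). ∎

## 4 Shapes

We first count approximate shapes with no assumption on the pieces. We then count exact shapes under an assumption on volumes.

### 4.1 Every formulation has few approximate shapes

**Theorem 4.1** *In an MICP formulation with $d$ integer variables, and for $0<\varepsilon\le1$, the number of $\varepsilon$-shapes of the pieces of a window of size $N$ is*
$$\lesssim\varepsilon^{-2d/(d+1)}N^{(d-1)/(d+1)}\quad\text{if }d\ge2,\qquad\lesssim\varepsilon^{-1}\log(2+\varepsilon N)\quad\text{if }d=1.$$

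*Proof* Group the pieces according to the cells of Proposition 2.1 and apply Lemma 2.1. ∎

For $N\le\varepsilon^{-d}$ the trivial bound $N$ is at least as good, up to a constant. In the remaining range Theorem 4.1 is sharp in both parameters. It stays sharp if homothetic sets are regarded as having the same shape.

**Proposition 4.1** *Let $d\ge2$, $0<\varepsilon\le1/24$ and $h=\lfloor1/(24\varepsilon)\rfloor$. Consider the formulation induced by*
$$M=\{(x,z)\in\mathbb R^d\times\mathbb R^d:\ z/h+x\in\Pi,\ z/h-x\in\Pi\}.$$
*For every $R$, if $N$ is the size of the window $hW_R$, then this window has $\gtrsim\varepsilon^{-2d/(d+1)}N^{\alpha_d}$ pieces of which no two are $\varepsilon$-close, even after each is rescaled by an arbitrary positive factor.*

*Proof* The index set is $h\Pi$. With $a=\bar z/h$ and $t=\tau(z/h)$, we have
$$A_z=\{x:\ \|\bar x\|^2+|x_d-2a^T\bar x|\le t\}.$$
We take the integer points of $hW_R$ with $1\le t<2$. There are $h^dR^{d-1}$ of them. By (3.1),
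$$\varepsilon^{-2d/(d+1)}N^{\alpha_d}\lesssim h^{2d/(d+1)}\,(h^dR^{d+1})^{\alpha_d}=h^dR^{d-1}.$$

Let $z,z'$ be two such points, with parameters $(a,t)$ and $(a',t')$. Suppose that $sA_z$ and $A_{z'}$ are $\varepsilon$-close for some $s>0$, and put $\lambda=1+\varepsilon$. Both sets are symmetric about the origin, so the translations can be dropped:
$$sA_z\subseteq\lambda A_{z'},\qquad A_{z'}\subseteq\lambda sA_z.$$
The projection of $A_z$ onto $\bar x$ is a ball of radius $\sqrt t$, and its intersection with the last axis is $[-t,t]$. Hence $s\sqrt{t/t'}$ and $st/t'$ both lie in $[\lambda^{-1},\lambda]$. It follows that
$$\lambda^{-4}\le t/t'\le\lambda^4,\qquad s\ge\lambda^{-3},\qquad\lambda^{-4}A_z\subseteq A_{z'}.$$

Choose $\bar x$ of norm $\sqrt t$ with $(a-a')^T\bar x=\sqrt t\,\|a-a'\|$. The point $(\bar x,2a^T\bar x)$ lies in $A_z$, so the last containment gives
$$\lambda^{-8}t+2\lambda^{-4}\sqrt t\,\|a-a'\|\le t'\le\lambda^4t.$$
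Therefore $\|a-a'\|\le\lambda^{12}-1$. We also have $|t-t'|\le2(\lambda^4-1)\le\lambda^{12}-1$. But $\lambda^{12}-1\le e^{1/(2h)}-1<1/h$. Integrality now forces $\bar z=\bar z'$, and then $z_d=z'_d$. ∎

For $d=1$, take $A_z=[0,1]\times[0,z]$ with $1\le z\le N$. Rescalings of $A_z$ and $A_{z'}$ can be $\varepsilon$-close only if $z'/z\le(1+\varepsilon)^2$. The sequence $z_1=1$, $z_{i+1}=\lfloor(1+\varepsilon)^2z_i\rfloor+1$ satisfies $1+3\varepsilon z_i\le(1+3\varepsilon)^i$. So the logarithmic bound is also sharp for $N\ge1/\varepsilon$.

### 4.2 Few volumes imply few exact shapes

The case $\kappa=1$ of the next result, and the parity argument in its proof, are due to Zadik, Lubin and Vielma [16, Theorem 3.1].

**Theorem 4.2** *Let $d\ge2$. Suppose that the pieces of a window of size $N$ have finite positive volumes taking $\kappa$ different values. Then the pieces fall into at most*
$$2^d+C_d(\kappa-1)N^{\alpha_d}$$
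*translation classes. In particular, if no piece is a translate of another, then $\kappa\gtrsim N^{2/(d+1)}$.*

*Proof* We use the Brunn–Minkowski inequality [14]: for convex bodies $A,B\subseteq\mathbb R^n$ with nonempty interior, $\operatorname{Vol}(A+B)^{1/n}\ge\operatorname{Vol}(A)^{1/n}+\operatorname{Vol}(B)^{1/n}$, with equality only if $A$ and $B$ are homothetic.

Suppose $z,w\in I$ and $z'=(z+w)/2$ satisfy
$$\operatorname{Vol}(A_z)=\operatorname{Vol}(A_{z'})=\lambda\in(0,\infty),\qquad\operatorname{Vol}(A_w)\ge\lambda.\tag{4.1}$$
We claim that the closures of the three sets are translates of each other. By (1.1), $A_w$ is bounded and $\frac12(\operatorname{cl}A_z+\operatorname{cl}A_w)\subseteq\operatorname{cl}A_{z'}$. This forces $\operatorname{Vol}(A_w)=\lambda$ and equality in the Brunn–Minkowski inequality. Hence $\operatorname{cl}A_w$ is a translate of $\operatorname{cl}A_z$. Their average is then another translate, which lies in $\operatorname{cl}A_{z'}$ and has the same volume. The claim follows.

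Let $\lambda$ be the largest of the $\kappa$ values. If two pieces of volume $\lambda$ have indices congruent modulo $2$, their midpoint indexes a piece of the window. Its volume is at least $\lambda$, and hence equal to $\lambda$. By the claim, the pieces of volume $\lambda$ form at most $2^d$ classes.

Now let $\lambda$ be any other value. Let $K$ be the convex hull of the indices of the pieces of volume at least $\lambda$. It contains at most $N$ integer points. By (1.1) and the Brunn–Minkowski inequality, $\operatorname{Vol}(A_w)\ge\lambda$ for all $w\in K$. Cover $K\cap\mathbb Z^d$ by $\lesssim N^{\alpha_d}$ $1$-cells of $K$. If $z,z'$ lie in one cell and both index pieces of volume $\lambda$, then (4.1) holds with $w=2z'-z\in K$. So each cell contributes at most one class of volume $\lambda$. ∎

To show that the bound is sharp, we combine the two constructions of [16]. We use tangent planes as in its Lemma 2.1, and polygons placed between two discs as in its Proposition 3.1.

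**Proposition 4.2** *For all $d\ge2$ and $\kappa\ge2$ there is a formulation with $n=2$ and index set $\Pi$ whose projected sets at integer points have exactly $\kappa$ different areas, with the following property. Whenever $2R^2\ge\kappa$, the pieces of $W_R$ include $(\kappa-1)R^{d-1}\gtrsim(\kappa-1)N^{\alpha_d}$ polygons with pairwise different numbers of sides.*

*Proof* Let $m=\kappa-1$ and $r(t)=\kappa^2-(\max\{m-t,0\})^2$. This function is concave and nondecreasing, and $r(0)\ge3$.

For each $\zeta\in\Pi\cap\mathbb Z^d$ with $j=\tau(\zeta)<m$, choose a regular polygon $P_\zeta$ centered at the origin with area $\pi(r(j)-\frac12)^2$. Give it enough sides that it lies between the discs of radii $r(j)-1$ and $r(j)$, and use a different number of sides for each $\zeta$. Define the affine function
$$L_\zeta(z)=z_d-2\bar\zeta^T\bar z+\|\bar\zeta\|^2=\tau(z)+\|\bar z-\bar\zeta\|^2.$$
Let $M$ be the closed convex set given by $z\in\Pi$, $\|x\|\le r(\tau(z))$ and, for all such $\zeta$ and all unit vectors $c$,
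$$c^Tx\le\sigma_{P_\zeta}(c)+2(m-j)(L_\zeta(z)-j).\tag{4.2}$$

Put $t=\tau(z)$ and $g(t)=r(j)+2(m-j)(t-j)-r(t)$. Then $g(t)=(t-j)^2$ for $t\le m$, and $g(t)\ge1$ for $t\ge m$. The right side of (4.2) is at least
$$r(t)-1+g(t)+2\|\bar z-\bar\zeta\|^2.$$
This is positive on $\Pi$, so $x=0$ is always feasible and the index set is $\Pi$. At an integer point $z\ne\zeta$ it is at least $r(t)$, because $t\ne j$ or $\bar z\ne\bar\zeta$. So (4.2) is redundant there. At $z=\zeta$, the constraints (4.2) say that $x\in P_\zeta$.

Thus, for integer $z\in\Pi$, the set $A_z$ is $P_z$ if $\tau(z)<m$, and is the disc of radius $\kappa^2$ otherwise. Each of the levels $\tau=0,\dots,m-1$ has $R^{d-1}$ integer points in $W_R$. ∎

Taking $d=\kappa=2$ and translating $A_z$ by $9z$ gives an MICP-R union of disjoint planar convex bodies with only two areas and infinitely many combinatorial types.

## 5 The exponent does not depend on the formulation

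For $S\subseteq\mathbb Z^k\times\mathbb R^n$ and $u\in\mathbb Z^k$, we call $S_u=\{x:(u,x)\in S\}$ a **fiber** of $S$. We now count the shapes of fibers, which depend only on $S$. Theorem 4.1 does not apply directly, since $N$ fibers may come from infinitely many integer assignments. We need two technical results.

Say that a nonempty set $B$ **resembles** a nonempty convex set $T$ if $\sigma_B$ and $\sigma_T$ are finite at the same vectors and
$$\tfrac14\operatorname{wd}_T\le\operatorname{wd}_B\le2\operatorname{wd}_T.$$
A convex set resembles any set to which it is $1$-close.

**Proposition 5.1** *Let $d\ge2$ and $0\le k\le d$. Let $Q\subseteq\mathbb R^n\times\mathbb R^k\times\mathbb R^{d-k}$ be a convex set in variables $(x,u,w)$ whose projection onto $u$ contains at most $N$ integer points. For $u\in\mathbb Z^k$, let*
$$B_u=\{x:\ (x,u,w)\in Q\text{ for some }w\in\mathbb Z^{d-k}\}.$$
*There is a list of $\lesssim N^{\alpha_d}$ convex sets such that every nonempty $B_u$ is a union of at most $C_d$ sets, each resembling a member of the list.*

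*Proof* We use downward induction on $k$. For $k=d$, the claim follows from Proposition 2.1 and Lemma 2.1 with $\varepsilon=1$.

Let $k<d$. Replace $Q$ by the convex hull of its points with integer $(u,w)$, which we may assume is nonempty. This changes no $B_u$. Since $\alpha_d>\alpha_k$ for $k\ge1$, we can use (2.2) in dimension $k$ to cover the integer points of $\operatorname{proj}_u(Q)$ by $1$-cells $E_j$ with
$$\sum_jN_j^{\alpha_d}\lesssim N^{\alpha_d},\qquad N_j=|E_j\cap\mathbb Z^k|\ge1.$$
For $k=0$ we use the single cell $\mathbb R^0$. It is enough to find a list of length $\lesssim N_j^{\alpha_d}$ for each cell.

Fix $j$ and an integer point $u^j\in E_j$. Let $Q_u=\{(x,w):(x,u,w)\in Q\}$, and let $T_u$ and $F_u$ be its projections onto $x$ and $w$. By Lemma 2.1, for all $u\in E_j$ the set $T_u$ is $1$-close to $T_{u^j}$, and $F_u$ is $1$-close to $F_{u^j}$.

*Case 1: $\operatorname{wd}_{F_{u^j}}(c)\le8\omega$ for some nonzero integer $c$.* We may take $c$ primitive. After a unimodular change of $w$, we may assume $c^Tw=w_1$. For each $u\in E_j$, the coordinate $w_1$ then takes at most $16\omega+1$ integer values on $F_u$.

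Restrict $Q$ to $u\in E_j$. The projection of this convex set onto $(u,w_1)$ contains at most $(16\omega+1)N_j$ integer points. The induction hypothesis for $k+1$ gives a list of length $\lesssim N_j^{\alpha_d}$ for the sets $B_{(u,w_1)}$. Each $B_u$ with $u\in E_j$ is a union of at most $16\omega+1$ of these sets.

*Case 2: there is no such $c$.* Fix an integer point $u\in E_j$. Then $\operatorname{wd}_{F_u}(c)>4\omega$ for all nonzero integer $c$. The projection of $Q$ onto $(u,w)$ is the convex hull of a set of integer points. So $F_u$ is an increasing union of rational polytopes, and its affine hull is rational. If this affine hull were proper, some integer direction would have width zero. Hence $F_u$ has nonempty interior.

By Remark 2.1, $F_u$ contains a full-dimensional polytope $P$ whose width exceeds $4\omega$ in all nonzero integer directions. Lifting its vertices gives a polytope $Q^0\subseteq Q_u$ that projects onto $P$. Let $T^0\subseteq T_u$ be the projection of $Q^0$ onto $x$.

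For every $(x,w)\in Q_u$, flatness gives an integer point in $\frac34w+\frac14P$. Hence $\frac34x+\frac14x^0\in B_u$ for some $x^0\in T^0$. Therefore
$$\tfrac34\sigma_{T_u}(c)-\tfrac14\sigma_{T^0}(-c)\le\sigma_{B_u}(c)\le\sigma_{T_u}(c)\qquad\forall c\in\mathbb R^n.$$
As $T^0$ is bounded, $\sigma_{B_u}$ and $\sigma_{T_u}$ are finite at the same vectors. Adding the inequalities for $c$ and $-c$ gives $\frac12\operatorname{wd}_{T_u}\le\operatorname{wd}_{B_u}\le\operatorname{wd}_{T_u}$. So $B_u$ resembles $T_{u^j}$, and this one set is a list for the whole cell. ∎

In a formulation of $S\subseteq\mathbb Z^k\times\mathbb R^n$, the coordinates of $u$ need not be among the integer variables. Let $Z=I\cap\mathbb Z^d$. For $z\in Z$, the convex set $A_z$ lies in $\mathbb Z^k\times\mathbb R^n$, so $u$ takes a single value $u(z)$ on it.

**Lemma 5.1** *The set $Z$ is covered by at most $C_d$ affine subspaces $H$ such that $u(z)$ agrees with an affine map on each $Z\cap H$.*

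*Proof* We prove that $Z\cap H$ has such a cover for every affine subspace $H$ meeting $Z$, by induction on $\dim H$. The case $\dim H=0$ is trivial. We may assume that $H$ is the affine hull of $P=\operatorname{conv}(Z\cap H)$.

Suppose $\operatorname{relint}(P)$ has no integer point. Apply flatness and Remark 2.1 to $\operatorname{relint}(P)$, in the affine lattice $H\cap\mathbb Z^d$. They show that $Z\cap H$ lies on at most $\omega+1$ hyperplanes of $H$, and the induction hypothesis applies to each.

Otherwise, let $z^0$ be an integer point of $\operatorname{relint}(P)$. The set $G=\operatorname{conv}\{(z,u(z)):z\in Z\cap H\}$ lies in $\operatorname{proj}_{z,u}(M)$, so it has only one point above $z^0$. Given $(z,u),(z,u')\in G$, choose $(z^*,u^*)\in G$ and $\lambda\in(0,1)$ with $z^0=\lambda z+(1-\lambda)z^*$. Then $\lambda u+(1-\lambda)u^*=\lambda u'+(1-\lambda)u^*$, so $u=u'$. Thus the convex set $G$ is the graph of a map on $P$, and this map is therefore affine. ∎

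**Theorem 5.1** *Let $S\subseteq\mathbb Z^k\times\mathbb R^n$ have closed convex fibers and an MICP formulation with $d\ge2$ integer variables. Let $U\subseteq\mathbb R^k$ be a convex set with exactly $N$ integer points, and consider the nonempty fibers $S_u$ with $u\in U\cap\mathbb Z^k$.*

1. *For every $\varepsilon>0$, the bounded fibers among them have at most $C_{d,n,\varepsilon}N^{\alpha_d}$ $\varepsilon$-shapes.*
2. *There is a list of $\lesssim N^{\alpha_d}$ closed convex cones such that the recession cone of each fiber is a union of at most $C_d$ of them. In particular, these recession cones have $\lesssim N^{\alpha_d}$ different linear spans.*

*Proof* Fix a subspace $H$ from Lemma 5.1 that meets $Z$, and let $f$ be the corresponding affine map. Let $\Gamma$ be the set of integer affine combinations of points of $Z\cap H$. Then $I\cap\Gamma=Z\cap H$ and $f(\Gamma)\subseteq\mathbb Z^k$.

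A homomorphism from a lattice onto a subgroup of $\mathbb Z^k$ splits. So there is an affine map $z(v,w)$ that takes $\mathbb Z^{k'}\times\mathbb Z^m$ bijectively onto $\Gamma$, with $k'+m\le d$, such that $f(z(v,w))=\varphi(v)$ for an injective affine map $\varphi:\mathbb R^{k'}\to\mathbb R^k$. The set
$$Q=\{(x,v,w):\ \varphi(v)\in U,\ z(v,w)\in I,\ (\varphi(v),x)\in A_{z(v,w)}\}$$
is convex, and its projection onto $v$ contains at most $N$ integer points. Add $d-k'-m$ coordinates to $w$, fix them to zero, and apply Proposition 5.1. For integer $v$ with $\varphi(v)\in U$, the set $B_v$ is exactly the part of $S_{\varphi(v)}$ produced by the indices in $Z\cap H$.

Joining the lists for all $H$ gives a list $\mathcal T$ of $\lesssim N^{\alpha_d}$ convex sets. Each fiber under consideration can be written as
$$S_u=B^1\cup\dots\cup B^s,\qquad s\le C_d,\tag{5.1}$$
where every $B^i$ resembles a member of $\mathcal T$.

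We first prove part 1. All single points form one group, so let $S_u$ be compact of dimension $e\ge1$. For some $B=B^i$, the set $\operatorname{conv}(B)$ has at least a fraction $1/s$ of the $e$-dimensional volume of $S_u$. Let $c$ be a unit vector parallel to the affine hull of $S_u$. Let $a$ be the largest $(e-1)$-dimensional volume of a section of $S_u$ orthogonal to $c$. The fiber contains the two cones over that section with apexes at a maximizer and a minimizer of $c^Tx$. Hence
$$\frac{a\operatorname{wd}_{S_u}(c)}{e}\le\operatorname{Vol}_e(S_u)\le s\operatorname{Vol}_e(\operatorname{conv}B)\le sa\operatorname{wd}_B(c).$$
Thus $\operatorname{wd}_B\le\operatorname{wd}_{S_u}\le ns\operatorname{wd}_B$ on $\mathbb R^n$. If $B$ resembles $T\in\mathcal T$, then
$$\tfrac14\operatorname{wd}_T\le\operatorname{wd}_{S_u}\le2nC_d\operatorname{wd}_T.\tag{5.2}$$

Fix $T$ and consider all bounded fibers of positive dimension that satisfy (5.2). If there are any, then $T$ is bounded and their affine hulls are parallel to that of $T$. Translate them into the parallel linear space. By John's theorem [14], this space has a Euclidean structure in which all widths of $T$ lie in $[1,n]$. The widths of the fibers then lie in $[\frac14,2n^2C_d]$.

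After a further translation, each of these fibers lies between the balls of radii $\rho$ and $\rho'$ about the origin, where $\rho,\rho'>0$ depend only on $d$ and $n$. By Blaschke's selection theorem [14], such bodies split into at most $C_{d,n,\varepsilon}$ groups of Hausdorff diameter at most $\varepsilon\rho$. Any two bodies $A,A'$ in one group satisfy $A\subseteq A'+\varepsilon A'=(1+\varepsilon)A'$. Summing over $T$ proves part 1.

For part 2, recall that the recession cone of a nonempty closed convex set is the polar of the domain of its support function [13, Corollary 14.2.1]. So if $B^i$ resembles $T$, then $(\operatorname{cl}\operatorname{conv}B^i)_\infty=(\operatorname{cl}T)_\infty$. Each of these cones lies in $(S_u)_\infty$.

Conversely, let $r\in(S_u)_\infty$ and $x\in S_u$. By (5.1), some $B^i$ contains $x+jr$ for infinitely many positive integers $j$, so $r\in(\operatorname{cl}\operatorname{conv}B^i)_\infty$. Hence the cones $(\operatorname{cl}T)_\infty$, $T\in\mathcal T$, form the required list. Finally, if a convex cone is a finite union of convex cones, one of them has the same dimension and therefore the same span. ∎

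Part 2 does not give the same bound for the number of distinct unions, and we leave that question open. We have also not optimized the dependence on $\varepsilon$ in part 1.

The exponent in both parts is sharp already for $k=1$. Take the formulation of Proposition 4.1 with $\varepsilon=1/24$, or that of Lemma 3.1. Restrict $z$ to $\operatorname{conv}(W_R\cap\mathbb Z^d)$ and add the coordinate
$$u=z_1+Rz_2+\dots+R^{d-1}z_d.$$
Different integer points receive different values of $u$ in $[0,(d+1)R^{d+1})$. The nonempty fibers are therefore the original pieces. They have at least $R^{d-1}$ $\varepsilon$-shapes in the first case, and their recession cones have at least $R^{d-1}$ spans in the second. Since $\alpha_{d-1}<\alpha_d$, Theorem 5.1 also shows that for $d\ge3$ and large $R$ these sets need exactly $d$ integer variables.

Our last result concerns unions of the form constructed in [16, Proposition 3.1]. It gives a necessary condition for such a union to be MICP-R, whatever formulation is used.

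**Corollary 5.1** *Let $C^1,C^2,\dots$ be nonempty compact convex subsets of $\{x\in\mathbb R^n:\|x\|<1/2\}$, and let $e(1)$ be the first unit vector. If $\bigcup_{i\ge1}(C^i+ie(1))$ has an MICP formulation with $d\ge1$ integer variables, then for all $N$ and $\varepsilon>0$ the sets $C^1,\dots,C^N$ have at most $C_{d,n,\varepsilon}N^{d/(d+2)}$ $\varepsilon$-shapes.*

*Proof* Add a coordinate $u$, set it equal to a new integer variable, and impose $|x_1-u|\le1/2$. This gives a formulation with $d+1$ integer variables of a set whose fibers for $u\ge1$ are $C^u+ue(1)$. Apply Theorem 5.1 with $U=[1,N]$, noting that $\alpha_{d+1}=d/(d+2)$. ∎
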